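\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\texp}{\tau_{\exp}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\Reg}{\textup{Regret}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{PromptWise Revisited: A Short Proof of the Regret Bound\\ for Cost-Aware Prompt Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who pays for every call to a generative model has to learn which model is worth its price on which prompt. Hu, Pick, Leung and Farnia proposed the PromptWise algorithm for this task. For its variant with per-step updates, they stated a regret bound of $\widetilde O(\kappa^{-1}d\sqrt{KT})$ beyond an exploration phase, with $K$ models, $T$ prompts in dimension $d$, and logistic curvature $\kappa$. We give a short, self-contained proof of this bound. It needs no dynamic programming, self-normalized concentration, consistency theorem or random matrix theorem. Its probabilistic tools are the inequalities of Markov and Ville. The printed statement needs a repair, which we show by a one-dimensional counterexample. Our proof covers both natural repairs: keeping the original parameters and maximizing the likelihood over the ball determined by $\kappa$, or keeping the original estimator and exploring longer. It also improves the dependence on the smallest success probability and on the round budget.
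\end{abstract}

\section{Introduction}
\label{sec:intro}

Generative models differ widely in price, and the best choice among them depends on the prompt. When answers can be checked, a failed call can also be repeated. For example, a model that costs $1$ and succeeds a quarter of the time delivers a correct answer for an average of $4$, and so beats a flawless model that costs $10$. The PromptWise algorithm of \citet{hu2025} learns such comparisons online. It fits a logistic predictor for each model and calls the model with the lowest optimistic price per success.

The theoretical guarantee for this method is a square-root regret bound \citep[Theorem 1]{hu2025}. Its proof solves a Markov decision process, evaluates a truncated series, and imports three results of \citet{li2017}. These rest in turn on a self-normalized martingale inequality, a consistency result for the maximum-likelihood estimate (MLE), and a theorem on sub-Gaussian random matrices. How much of this does the bound require?

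In this work, we keep the usual outline of an optimistic analysis and replace that machinery with three elementary lemmas (Table~\ref{tab}). The main saving is that the lemmas are independent of one another. In particular, the confidence bound holds for every design, so there is no preliminary stage in which the estimate is shown to be near the truth. Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item We prove the regret bound from first principles, with explicit constants (Theorem~\ref{thm}). Appendix~\ref{app:main} and the lemmas of Appendix~\ref{app:aux} contain the entire proof.
\item The original argument absorbs a factor $q_0^{-2}\sqrt{\tmax}$ into $\widetilde O(\cdot)$, where $q_0$ is the smallest success probability and $\tmax$ is the round budget. Ours has $q_0^{-1}$ instead, and one more line removes this from the leading term (Remark~\ref{rem:q0}).
\item We show that the unconstrained MLE with the printed exploration length can have regret $\Omega(T^{3/4})$ (Proposition~\ref{prop}). Hence the printed statement cannot be proved without some qualification.
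\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.38\linewidth}p{0.33\linewidth}}
\toprule
Step & Original proof, with its sources & This paper\\
\midrule
Regret of one step & Bellman equation and a truncated series & Charge each call to its success probability (Lemma~\ref{lem:step})\\[2pt]
Confidence bound & Consistency of the MLE and self-normalized concentration & Average the likelihood ratio over a ball (Lemma~\ref{lem:conf})\\[2pt]
Exploration phase & Singular values of sub-Gaussian matrices & One decreasing scalar potential (Lemma~\ref{lem:exp})\\[2pt]
Sum of the widths & Elliptical potential lemma, cited & The same argument, written out\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab}
\end{table}

\section{Related Work}
\label{sec:related}

\noindent\textbf{Generalized linear bandits.}\quad Optimistic algorithms for this setting go back to \citet{filippi2010}. The analysis of \citet{hu2025}, which is the only earlier argument for their theorem that we know, follows \citet{li2017}. Through that paper it relies on \citet{abbasi2011} and \citet{vershynin2010}. \citet{kveton2020} pointed out an error in the confidence lemma of \citet{li2017}, and reproved it for designs whose least eigenvalue is of order $\kappa^{-2}d\log T$. \citet{feng2024} observed that the MLE may not exist, and restored existence by modifying the link function. Proposition~\ref{prop} complements these observations: the regret bound itself can fail, on runs where the MLE always exists.

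\medskip
\noindent\textbf{Likelihood ratios and matrix potentials.}\quad The closest precedent for Lemma~\ref{lem:conf} is \citet{lee2024}. They control a norm-constrained MLE by applying Ville's inequality to a uniform mixture of likelihood ratios, building on a volume argument of \citet{blum1999}. We take this idea from them. They shrink the parameter set toward the MLE and use a Lipschitz bound. We center a small ball at the MLE, so that the first-order term cancels and the resulting radius fits under the original bonus for every $\kappa$. Lemma~\ref{lem:exp} uses the trace potential of \citet{batson2012}, which \citet{srivastava2013} applied to random vectors. For our purpose their moving barrier can stay fixed. The determinant argument that sums the widths is standard \citep{dani2008,abbasi2011}.

\medskip
\noindent\textbf{Search with costs.}\quad With known success probabilities, each prompt is a Bernoulli instance of the Pandora's box problem \citep{weitzman1979}. The charging argument in Lemma~\ref{lem:step} is a special case of the amortization of \citet{kleinberg2016}. Recently, \citet{belloni2026} studied regret in a contextual Pandora's box model of language model cascades.

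\section{Cost-Aware Contextual MAB}
\label{sec:model}

\noindent\textbf{Interaction protocol.}\quad We use the multi-armed bandit (MAB) model of \citet{hu2025}. There is a set $\gA$ of $K$ arms, and arm $a$ has a known cost $c_a\ge0$. Step $t=1,\dots,T$ begins with a fresh, independent context $x_t\sim p_0$ in the unit ball of $\sR^d$. The learner then makes at most $\tmax\ge1$ pulls and may stop at any time. Stopping is called the null action. Let $\mu(z)=1/(1+e^{-z})$. The assumptions are those of the original analysis.

\begin{assumption}[Logistic rewards]
\label{as:1}
Given the past, a pull of arm $a$ under context $x$ returns a Bernoulli reward of mean $q_a(x)=\mu(x^\top\theta_a^\star)$.
\end{assumption}

\begin{assumption}[Nondegeneracy]
\label{as:2}
For some $\sigma_0,q_0>0$, we have $\E_{x\sim p_0}[xx^\top]\succeq\sigma_0^2I$, and $q_a(x)\ge q_0$ for all arms $a$ and all $x$ in the support of $p_0$.
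\end{assumption}

\noindent\textbf{Utility and regret.}\quad Fix $\lambda>0$. A policy $\pi$ that pulls arms $a_1,a_2,\dots$ under context $x$ and receives rewards $r_1,r_2,\dots$ has utility
\[
u^\pi(x)=\E\Big[\max_i r_i-\lambda\sum_i c_{a_i}\Big],
\]
where an empty maximum is $0$. Let $u^\star(x)=\sup_\pi u^\pi(x)$. Our results hold whether or not the competing policies must respect the round budget. If $\pi_t$ is the policy used at step $t$, put
\[
R_T=\sum_{t=1}^T\big(u^\star(x_t)-u^{\pi_t}(x_t)\big),\qquad \Reg(T)=\E R_T.
\]

\begin{remark}[Price of exploration]
A step that consists of one forced pull has regret at most $\Delta:=\sup_{a,x}\{u^\star(x)-q_a(x)+\lambda c_a\}\le1+\lambda\max_a c_a$, with $x$ ranging over the support of $p_0$. \citet{hu2025} tacitly take $\Delta\le1$. This holds if $\lambda\max_a c_a\le q_0$, but not for arbitrary costs, so we display $\Delta$.
\end{remark}

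\section{The PromptWise Algorithm and Its Regret}
\label{sec:alg}

\noindent\textbf{Overview of the algorithm.}\quad The theorem concerns PromptWise with per-step updates \citep[Algorithm 2]{hu2025}. Its first $K\texp$ steps are exploratory: each arm is pulled once on each of $\texp$ fresh contexts. Let $\gD_a$ be the list of context--reward pairs seen so far from arm $a$, with design matrix and log-likelihood
\[
V_a=\sum_{(X,R)\in\gD_a}XX^\top,\qquad
L_a(\theta)=\sum_{(X,R)\in\gD_a}\Big(RX^\top\theta-\log\big(1+e^{X^\top\theta}\big)\Big).
\]
At the start of each later step, the algorithm takes a maximizer $\hth_a$ of $L_a$ and forms
\[
\hq_a=\mu\big(x_t^\top\hth_a+\alpha\|x_t\|_{V_a^{-1}}\big),\qquad\text{where }\|x\|_V^2=x^\top Vx.
\]
If $\hq_a\le\lambda c_a$ for all $a$, it takes the null action. Otherwise it picks an arm minimizing $c_a/\hq_a$ and repeats it, stopping at the first success or after $\tmax$ pulls. All outcomes are added to the data. Whenever the formula for $\hq_a$ is undefined, any value in $(0,1]$ may be used.

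\medskip
\noindent\textbf{The estimator.}\quad The algorithm is given the curvature constant\footnote{This is the definition of \citet{li2017}. The formula printed in \citet{hu2025} has $\theta_a^\star$ in place of $\theta$ inside $\mu'$, which corresponds to $S=\max_a\|\theta_a^\star\|$. Theorem~\ref{thm}(a) holds under that reading too, since it uses only $\kappa=\mu'(S)$ and $\|\theta_a^\star\|\le S$. (Lemma~\ref{lem:conf} is trivial if $S=0$.)}
\[
\kappa=\inf\{\mu'(x^\top\theta):a\in\gA,\ \|x\|\le1,\ \|\theta-\theta_a^\star\|\le1\}=\mu'(S),\qquad S=1+\max_a\|\theta_a^\star\|.
\]
It therefore knows the ball $\Theta=\{\theta:\|\theta\|\le S\}$, which contains every $\theta_a^\star$. The \emph{constrained} MLE maximizes $L_a$ over $\Theta$. The \emph{unconstrained} MLE, used by \citet{hu2025}, maximizes it over $\sR^d$. The two agree whenever the latter exists and lies in $\Theta$.

\medskip
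\noindent\textbf{Regret analysis.}\quad Fix $\delta\in(0,1)$ and write
\[
N=\tmax T,\qquad \ell=\log\Big(1+\frac{2N}{d}\Big),\qquad
\beta=\frac{d\ell}{2}+\log\frac K\delta,\qquad
\gamma=\frac{(4+S^2)\beta}{\kappa}.
\]
The bonus parameter of \citet{hu2025} is exactly $\alpha=\sqrt\beta/\kappa$. Since $1/\kappa=2+2\cosh S\ge4+S^2$ and $\beta\ge\frac12\log3$, we have
\begin{equation}
\label{eq:gamma}
1\le\gamma\le\beta/\kappa^2.
\end{equation}
The proofs of the next two statements are in Appendix~\ref{app}.

\begin{theorem}[Regret of PromptWise with per-step updates]
\label{thm}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $\alpha\ge\sqrt\beta/\kappa$ and $\tmax\ge\frac{\log(dq_0T^{-1/2})}{\log(1-q_0)}$. Suppose that the algorithm uses either
\begin{enumerate}[label=\textup{(\alph*)}]
\item the constrained MLE, with $\texp\ge16\sigma_0^{-2}\big(d+\log(K/\delta)\big)$, or
\item the unconstrained MLE, with $\texp\ge16\sigma_0^{-2}\big(\gamma d+\log(K/\delta)\big)$.
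\end{enumerate}
Then, with probability at least $1-2\delta$,
\begin{equation}
\label{eq:main}
R_T\le\Delta K\texp+\frac{\alpha}{q_0}\sqrt{KdT\ell}+q_0d\sqrt T.
\end{equation}
The same bound plus $2\delta T/q_0$ holds for $\Reg(T)$. In particular, for $\alpha=\sqrt\beta/\kappa$, $\delta=1/T$ and constant $q_0$,
\[
\Reg(T)\le\Delta K\texp+\widetilde O\big((\kappa^{-1}+1)\,d\sqrt{KT}\big).
\]
\end{theorem}

Part (a) has the original $\alpha$, $\tmax$ and $\texp=C\sigma_0^{-2}(d+\log(K/\delta))$, with universal constant $C=16$. Part (b) has the original algorithm, and its exploration phase is still logarithmic in $N$. The printed theorem combines the estimator of (b) with the exploration length of (a). That combination fails for every universal constant.

\begin{proposition}[A repair is necessary]
\label{prop}
Fix $C\ge1$. Run the algorithm with the unconstrained MLE, $\delta=1/T$, $\texp=\lceil C\sigma_0^{-2}(d+\log(K/\delta))\rceil$, $\alpha=\sqrt\beta/\kappa$ and any $\tmax$. For every large $T$, there is an instance with $d=K=1$ and $\Delta\le1$ on which $\Reg(T)=\Omega(T^{3/4})$. Here $\sigma_0$, $q_0$, $\kappa$ and the implied constant depend only on $C$.
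\end{proposition}

\begin{remark}[When the printed statement holds unchanged]
\citet{hu2025} do not specify $\delta$. Suppose their formulas for $\alpha$ and $\texp$ are evaluated at $T^{-\log T}$ in place of $\delta$, with $C=16$ and $\tmax$ at most polynomial in $T$. For fixed $d,K,\kappa$ and large $T$, these values satisfy part (b) at level $\delta=1/T$, because there $\gamma d=O(\log T)$. Also $\alpha=\widetilde O(\sqrt d/\kappa)$. In this regime the original algorithm, with the original formulas, therefore obeys the last bound of Theorem~\ref{thm}.
\end{remark}

\section{Conclusion}

The regret bound for PromptWise follows from a charging argument, an average of likelihood ratios, and two rank-one update formulas. The proof also locates the one place where the original statement needs care: the estimate must remain in the region where $\kappa$ bounds the curvature, either by constraint or by sufficient exploration. Like the original theorem, ours concerns per-step updates and a well-specified logistic model. It does not address updates within a step or the kernel version of the algorithm.

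\appendix
\section{Proofs in Section~\ref{sec:alg}}
\label{app}

\subsection{The Regret Bound}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm}]
Exploration contributes at most $\Delta K\texp$ on every run. We may thus assume $T>K\texp\ge d$ and consider only the later steps. We begin with part (a).

\medskip
\noindent\textbf{Optimism.}\quad Apply Lemma~\ref{lem:conf}, and Lemma~\ref{lem:exp} with $B=1$. With probability at least $1-2\delta$, all arms satisfy $\|\hth_a-\theta_a^\star\|_{V_a}^2\le\gamma$ and $V_a\succ I$ at all these steps. We work on this event. By~\eqref{eq:gamma}, $\gamma\le\alpha^2$, so Cauchy--Schwarz and $\mu'\le1/4$ give
\begin{equation}
\label{eq:opt}
q_a(x_t)\le\hq_a\le\mu\big(x_t^\top\theta_a^\star+2\alpha\|x_t\|_{V_a^{-1}}\big)\le q_a(x_t)+\frac\alpha2\|x_t\|_{V_a^{-1}}.
\end{equation}

\noindent\textbf{Summing the widths.}\quad Let $b_t=\|x_t\|_{V_a^{-1}}\le1$ if arm $a$ is chosen at step $t$, and let $b_t=0$ if no arm is. Pulling that arm $n\ge1$ times multiplies $\det V_a$ by $1+nb_t^2\ge e^{b_t^2/2}$. Each of the $K$ determinants starts above $1$ and never exceeds $(\operatorname{tr}V_a/d)^d\le(N/d)^d\le e^{d\ell}$. Hence
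\begin{equation}
\label{eq:width}
\sum_t b_t^2\le2Kd\ell,\qquad\text{and so}\qquad\sum_t b_t\le\sqrt{2KdT\ell}.
\end{equation}

\noindent\textbf{Combining the bounds.}\quad By Lemma~\ref{lem:step} and~\eqref{eq:opt}, step $t$ has regret at most $(1-q_0)^{\tmax}+\alpha b_t/(2q_0)$. The condition on $\tmax$ says that the first term is at most $q_0d/\sqrt T$. Summing with~\eqref{eq:width} proves~\eqref{eq:main}. Outside the event, Lemma~\ref{lem:step} still bounds the regret of each step by $1/q_0$, which gives the bound in expectation.

\medskip
\noindent\textbf{The unconstrained estimate.}\quad For part (b), run the constrained algorithm with the same parameters and randomness, and apply Lemma~\ref{lem:exp} with $B=\gamma$ instead. On the resulting event, $\|\hth_a-\theta_a^\star\|^2\le\gamma/\lambda_{\min}(V_a)<1$. Thus $\hth_a$ is interior to $\Theta$, and it is the unique global maximizer of the strictly concave function $L_a$. By induction on $t$, the two algorithms coincide on this event, and the argument above applies.
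\end{proof}

\begin{remark}[Removing $q_0$ from the leading term]
\label{rem:q0}
Since $\mu'\le\mu$ and $|\mu''|\le1/4$, we have $\mu(z+h)-\mu(z)\le\mu(z)h+h^2/8$ for $h\ge0$. Using this in~\eqref{eq:opt} gives $(\hq_a-q_a)/q_a\le2\alpha b_t+\alpha^2b_t^2/(2q_0)$ for the chosen arm. By Lemma~\ref{lem:step} and~\eqref{eq:width}, the middle term of~\eqref{eq:main} can therefore be replaced by
\[
2\alpha\sqrt{2KdT\ell}+\alpha^2Kd\ell/q_0.
\]
For the original $\alpha$, the factor $1/q_0$ now multiplies only a term that is polylogarithmic in $N/\delta$.
\end{remark}

\subsection{Auxiliary Lemmas}
\label{app:aux}

\begin{lemma}[One step]
\label{lem:step}
Consider a step after exploration, and write $q_a=q_a(x_t)$. Its regret is always at most $1/q_0$. If $\hq_a\ge q_a$ for all arms, its regret is $0$ when no arm is chosen, and at most
\[
(1-q_0)^{\tmax}+\frac{\hq_a-q_a}{q_a}
\]
when arm $a$ is chosen.
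\end{lemma}

\begin{proof}
Let $w=\min\{1,\min_a\lambda c_a/q_a\}$, so that $\lambda c_a\ge wq_a$ for every arm. Pulls after a success only add cost, so consider a policy that stops at its first success. Its success probability is
\begin{equation}
\label{eq:charge}
p=\E\sum_i r_i=\E\sum_i q_{a_i}.
\end{equation}
Its utility is therefore at most $p-wp$, which shows that $u^\star(x_t)\le1-w$.

If the algorithm chooses arm $a$, it succeeds with probability $p=1-(1-q_a)^{\tmax}$. By~\eqref{eq:charge} it makes $p/q_a$ pulls on average, so its utility is $p(1-\lambda c_a/q_a)$. As $\lambda c_a<\hq_a\le1$, this is at least $1-1/q_0$. The null action has utility $0$, and the first claim follows.

Now suppose all estimates are optimistic. If no arm is chosen, then $w=1$ and the regret is $0$. If arm $a$ is chosen, then $\lambda c_a/\hq_a\le w$ by the selection rule, and the regret is at most
\[
1-w-p\Big(1-w\frac{\hq_a}{q_a}\Big)=(1-w)(1-p)+pw\,\frac{\hq_a-q_a}{q_a}.
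\]
Since $p,w\in[0,1]$ and $1-p\le(1-q_0)^{\tmax}$, this proves the second claim.
\end{proof}

The next proof uses the inequality of \citet{ville1939}: a nonnegative martingale started at $1$ ever reaches a level $h>0$ with probability at most $1/h$. This is Markov's inequality for the martingale stopped on reaching $h$.

\begin{lemma}[Confidence]
\label{lem:conf}
Let $T\ge d$. With probability at least $1-\delta$, the constrained MLE satisfies $\|\hth_a-\theta_a^\star\|_{V_a}^2\le\gamma$ for all arms and all steps.
\end{lemma}

\begin{proof}
Fix an arm, drop its index, and put $F(\theta)=L(\theta)-L(\theta^\star)$. The matrix $-\nabla^2F(\theta)=\sum\mu'(X^\top\theta)XX^\top$ is at least $\kappa V$ on $\Theta$, and at most $(N/4)I$ everywhere.

For fixed $\theta$, the likelihood ratio $e^{F(\theta)}$ is a martingale started at $1$. Indeed, each pull of the arm multiplies it by $P_\theta(R\mid X)/P_{\theta^\star}(R\mid X)$, whose conditional mean is $\sum_{r\in\{0,1\}}P_\theta(r\mid X)=1$. Let $\rho=Sd/(2N)$, and let $M$ be the average of $e^F$ over the ball $\{\|\theta\|\le S+\rho\}$. Then $M$ is also a nonnegative martingale started at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $M<K/\delta$ at all times and for all arms.

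The ball of radius $\rho$ around $\hth$ lies inside the large ball and has a fraction $(1+S/\rho)^{-d}=e^{-d\ell}$ of its volume. On the small ball, the linear term in the Taylor expansion of $F$ at $\hth$ averages to zero. Jensen's inequality therefore gives
\[
\log M\ge-d\ell+F(\hth)-N\rho^2/8.
\]
The expansion at $\hth$ also gives $0=F(\theta^\star)\le F(\hth)-\frac\kappa2\|\hth-\theta^\star\|_V^2$, because $\nabla F(\hth)^\top(\theta^\star-\hth)\le0$ at a maximizer over $\Theta$. Together,
\[
\frac\kappa2\|\hth-\theta^\star\|_V^2\le F(\hth)\le\log\frac K\delta+d\ell+\frac{S^2d^2}{32N}\le2\beta+\frac{S^2\beta}{2}=\frac{\kappa\gamma}{2},
\]
where we used $N\ge d$ and its consequence $\beta\ge d/2$.
\end{proof}

\begin{lemma}[Exploration]
\label{lem:exp}
Let $B\ge1$ and $\texp\ge16\sigma_0^{-2}(Bd+\log(K/\delta))$. With probability at least $1-\delta$, every arm has $\lambda_{\min}(V_a)>B$ at the end of exploration.
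\end{lemma}

\begin{proof}
Fix an arm and let $W=BI+V_a$. Just before the arm's $s$-th context $X_s$ arrives, choose a unit eigenvector $v_s$ for the least eigenvalue of $V_a$, and set $Y_s=(v_s^\top X_s)^2\in[0,1]$. If $\lambda_{\min}(V_a)\le B$ at that moment, the Sherman--Morrison formula shows that adding $X_sX_s^\top$ lowers $\operatorname{tr}W^{-1}$ by
\[
\frac{\|W^{-1}X_s\|^2}{1+X_s^\top W^{-1}X_s}\ge\frac{(v_s^\top W^{-1}X_s)^2}{2}\ge\frac{Y_s}{8B^2}.
\]
This trace starts at $d/B$ and stays positive. So if $\lambda_{\min}(V_a)\le B$ at the end, and hence throughout, then $\sum_sY_s\le8Bd$. By Assumption~\ref{as:2}, $\E[e^{-Y_s}\mid\text{past}]\le1-\frac12\E[Y_s\mid\text{past}]\le e^{-\sigma_0^2/2}$. Markov's inequality yields
\[
\Pr\Big[\sum_sY_s\le8Bd\Big]\le e^{8Bd-\texp\sigma_0^2/2}\le\frac\delta K,
\]
and a union bound over the arms finishes the proof.
\end{proof}

\subsection{The Unconstrained Estimate with Short Exploration}

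This subsection is not needed for Theorem~\ref{thm}.

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $q=1/(8C)$, and take one arm with $\mu(\theta^\star)=q$ and $\lambda c=q/2$. This determines $\kappa$ and hence $\alpha$. Let the context be uniform on $\{1,\varepsilon\}$, where $\varepsilon=qe^{-\alpha}/(2T)$. The assumptions hold with $\sigma_0^2=1/2$ and $q_0=q$. Moreover, $\Delta\le1$ and $\texp=\lceil2C(1+\log T)\rceil$.

Let $E$ be the event that the first two exploratory samples $(X,R)$ are $(1,0)$ and $(\varepsilon,1)$, and that no exploratory sample is $(1,1)$. Then
\[
\Pr[E]\ge\frac{1-q}{2}\cdot\frac q2\cdot\Big(1-\frac q2\Big)^{\texp}\ge\frac q8\,e^{-q\texp}=\Omega(T^{-1/4}).
\]
On $E$, the first two samples force $L(\theta)\to-\infty$ as $|\theta|\to\infty$, so the MLE exists at every later step. They also give $V\ge1$. Each step yields at most one success. Thus, as long as the data contain no sample $(1,1)$, the equation $L'(\hth)=0$ gives
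\[
\mu(\hth)\le\sum_{(X,R)}\mu(X\hth)X=\sum_{(X,R)}RX\le\varepsilon T.
\]
At the context $1$ we then have $\hq\le\mu(\hth+\alpha)\le e^\alpha\mu(\hth)\le q/2=\lambda c$, and the algorithm takes the null action. By induction, on $E$ it never again pulls the arm at this context. Each such step has regret at least $q/2$, the utility of a single pull, and no step has negative regret. Since later contexts are independent of $E$,
\[
\Reg(T)\ge\Pr[E]\cdot\frac{T-\texp}{2}\cdot\frac q2=\Omega(T^{3/4}).\qedhere
\]
\end{proof}

\end{document}
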